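# Latent dimension, width and depth in the generative modeling of dependent extremes: nearly matching bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Girard, Gobet and Pachebat proved that a one-layer ReLU generator fed with $N$ independent Fréchet variables approximates any $d$-variate stable tail dependence function (stdf) with error $O(N^{-1/(d-1)})$. We determine how far this improves with hidden layers and weights of both signs, when the output margins may be regularly varying of any negative index. For fixed $d$, networks with $L\ge6$ layers, large enough width $p$ and latent dimension $2\le N\le p$ have worst-case error $(Np^2L^2)^{-d/(d-1)}$, up to logarithmic factors. With one hidden layer of width $N$, the error is $N^{-3d/(d-1)}$, again up to logarithmic factors. The lower bound allows arbitrary real weights. The factor $N$ is absent from the VC dimension of the same networks. It arises because a generator can read its noise as a guess of a long computation and produce an extreme only when the guess is right. The same mechanism approximates a fixed Gumbel model within $\epsilon$ using one hidden layer and $N=O(d\log^3(d/\epsilon))$. The results concern the limiting stdf, not training or finite thresholds.

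**Keywords:** Generative modeling, tail dependence, hidden regular variation, lower bounds, ReLU networks

**MSC2020:** 68T07, 60G70, 41A46, 14P10

## 1 Introduction

**Statement of the problem.** A heavy-tailed generative model simulates a vector in $\mathbb R^d$ as $\mathcal G(\boldsymbol Z)$, where $\mathcal G$ is a neural network and $\boldsymbol Z$ has $N$ independent heavy-tailed coordinates. The dependence between the simulated extremes is described by the stdf of $\mathcal G(\boldsymbol Z)$. We ask how accurately a given architecture can reproduce an arbitrary stdf, and what each latent coordinate contributes.

**State of the art.** Heavy-tailed noise was used in [HCL+21] to reproduce marginal tails. Its effect on dependence is analysed in [GGP24], our starting point. For non-negative weights and independent noise, the generated stdf has at most $N$ atoms [GGP24, Proposition 2.10]; see also [LNF23]. A single layer achieves the error $O(N^{-1/(d-1)})$ [GGP24, Theorem 2.12]. The density of discrete models was studied earlier in [FMN13]. The general architecture of [GGP24] has hidden layers and unconstrained weights. For that class, we know of no better published rate and of no lower bound.

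More is known away from the tails. One-dimensional noise suffices for approximation in Wasserstein distance [BT18, YLW22]. Bit extraction stores many digits in each weight [BMM98, Yar18]. Its power is limited by the VC dimension, which is $O(p^2L^2\log(pL))$ for width $p$, $L$ layers and any input dimension $N\le p$ [BHLM19]. This does not bound the variety of stdfs, because they depend on arbitrarily rare events that move with the weights. Additive approximations of volumes, as in [Koi95], are insufficient for the same reason.

**Our contributions.** We show that the error is governed by $Np^2L^2$, up to logarithms, for fixed $d$, large $p$, $2\le N\le p$ and $L\ge6$ (Theorem 2.5).

For the upper bound, we use networks that vanish near the coordinate axes. Their extremes come from the hidden regular variation of the noise [Res02]. Passing to the tail then acts as post-selection, in the sense of complexity theory [HHT97], and lets latent coordinates replace layers (Proposition 2.3). We combine this with bit extraction and with Beck–Fiala rounding [BF81, Bec81]. The use of discrepancy to reduce the number of atoms follows work on zonoids [Mat96, Sie23].

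For the lower bound, we count the stdfs that an architecture can produce (Proposition 2.4). We start from the sign-pattern method of [War68, GJ95] and overcome two obstacles. Counting linear regions layer by layer loses a factor $L$. Also, tail probabilities involve logarithms of the weights, as volumes generally do [CLR00], so they are not semialgebraic.

**Organization of the paper.** Section 2 states the general results, Section 3 treats the Gumbel model, and Section 4 discusses limitations. Appendix A collects the quoted results and Appendix B contains the proofs.

**Notations.**

- $[n]=\{1,\dots,n\}$ and $\sigma(s)=\max(s,0)$. The indicator vector of a set $I$ is $\mathbf 1_I$.
- Scalar operations act on vectors coordinate by coordinate.
- Throughout, $d\ge2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change between occurrences.

## 2 Reproducing tail dependence with ReLU generators: Theory

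### 2.1 Measuring dependence in extremes

Let $\boldsymbol F$ be a function on a Euclidean domain with values in $[0,\infty)^d$, such that $0<\int F_j<\infty$ for all $j$. Put
$$\ell[\boldsymbol F](\boldsymbol x)=\int\max_{j\in[d]}\frac{x_jF_j(\boldsymbol u)}{\int F_j}\,\mathrm d\boldsymbol u,\qquad \boldsymbol x\in[0,\infty)^d.$$
By the D-norm representation [Fal19], the stdfs are exactly the functions of this form. We use the distance of [GGP24]:
$$\|\ell-\ell'\|=\sup_{\boldsymbol x\in(0,\infty)^d}\frac{|\ell(\boldsymbol x)-\ell'(\boldsymbol x)|}{\|\boldsymbol x\|_\infty}.$$

### 2.2 Heavy-tailed generators

A *generator of type $(N,p,L)$* is a map $\mathcal G:\mathbb R^N\to\mathbb R^d$ composed of $L$ layers $\boldsymbol z\mapsto\sigma(\boldsymbol W_l\boldsymbol z+\boldsymbol b_l)$. Each of its $L-1$ hidden layers has at most $p$ neurons, and its weights and biases are arbitrary real numbers. This is the architecture (2.6) of [GGP24]. The noise $\boldsymbol Z$ has i.i.d. unit Fréchet coordinates.

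**Definition 2.1.** Let $\boldsymbol X=\mathcal G(\boldsymbol Z)$. The generator is *heavy-tailed* if each function $s\mapsto\mathbb P(X_j>s)$ is regularly varying with some index $-\alpha_j<0$, and if the limit
$$\ell_{\mathcal G}(\boldsymbol x)=\lim_{t\to\infty}t\,\mathbb P\big(\exists j:\ X_j>a_j(t)\,x_j^{-1/\alpha_j}\big)\tag{2.1}$$
exists on $(0,\infty)^d$. Here $a_j(t)$ satisfies $t\,\mathbb P(X_j>a_j(t))\to1$.

For such margins, (2.1) is the usual stdf. An atom at zero, which the last ReLU may create, does not affect it.

Let $\mathcal L(N,p,L)$ be the closure of the set of stdfs of heavy-tailed generators of type $(N,p,L)$. For $p\ge d$, this set increases with each of its three arguments. The worst-case error is
$$\mathcal E(N,p,L)=\sup_{\ell\text{ stdf}}\ \inf_{\ell'\in\mathcal L(N,p,L)}\|\ell-\ell'\|.$$

**Example 2.2.** Since $\min(a,b)=a-\sigma(a-b)$, the vector $\boldsymbol X=(\min(Z_1,Z_2),\min(Z_1,4Z_2))$ comes from a generator of type $(2,3,2)$. Here $\alpha_1=\alpha_2=2$, and the independence of $Z_1$ and $Z_2$ gives
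$$\ell_{\mathcal G}(\boldsymbol x)=x_1+x_2-\min\big(x_1,\,x_2,\,\tfrac12\sqrt{x_1x_2}\big).$$
This function is not piecewise linear, so it is not discrete. The sign assumption in [GGP24, Proposition 2.10] therefore cannot be dropped.

### 2.3 New approximation results for the stdf

A *block* is a layered ReLU network with an affine output. Its width is the size of its largest hidden layer. The first result trades depth for latent coordinates.

**Proposition 2.3.** *Let $\boldsymbol A:[0,1]^q\to[0,\infty)^d$ have no identically zero coordinate.*

*(a) Suppose that $\boldsymbol A=\Psi_m\circ\dots\circ\Psi_1$, where $\Psi_i$ is a block of width $w_i$, with between $1$ and $h$ hidden layers and with values in $\mathbb R^{n_i}$. For every integer $k\ge1+q+n_1+\dots+n_{m-1}$,*
$$\ell[\boldsymbol A^k]\in\mathcal L\Big(k,\ \sum_iw_i+2k+2d,\ h+2\Big).$$

*(b) Suppose that $\boldsymbol A$ is computed by a feedforward network of any depth, with $U$ ReLU neurons and an affine output. Skip connections are allowed. For every integer $k\ge1+q+2U$,*
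$$\ell[\boldsymbol A^k]\in\mathcal L(k,\ 6k+2d,\ 2).$$

The second result limits what any such device can achieve. For $n\ge2$ and $\boldsymbol i\in[n]^{d-1}$, let
$$\boldsymbol x^{(\boldsymbol i)}=(2^{-i_1/n},\dots,2^{-i_{d-1}/n},1).$$

**Proposition 2.4.** *Let $1\le N\le p$, $p\ge d$, $L\ge1$ and $\delta\in(0,1)$. As $\mathcal G$ ranges over the heavy-tailed generators of type $(N,p,L)$, the vectors $(\ell_{\mathcal G}(\boldsymbol x^{(\boldsymbol i)}))_{\boldsymbol i}$ are covered by at most*
$$\exp\big(CNp^2L^2\log^2(pLn/\delta)\big)$$
*sup-norm balls of radius $\delta$.*

Together, the two propositions lead to the main result.

**Theorem 2.5.** *Let $S=Np^2L^2$. There are constants $c,C,p_0$, depending only on $d$, such that the following hold.*

*(i) If $1\le N\le p$, $p\ge d$ and $L\ge1$, then*
$$\mathcal E(N,p,L)\ge c\,(S\log^2S)^{-d/(d-1)}.$$

*(ii) Let $2\le N\le p$ and $p\ge p_0$. If $L\ge6$, or if $L=2$ and $p=N$, then*
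$$\mathcal E(N,p,L)\le C\,S^{-d/(d-1)}(\log S)^{2d}.$$

In particular, one hidden layer of $N$ neurons changes the exponent $1/(d-1)$ of [GGP24] to $3d/(d-1)$, and no larger exponent is possible for that architecture.

The condition $N\ge2$ in (ii) is necessary. When $N=1$, every heavy-tailed output is eventually an increasing affine function of $Z_1$, so $\ell_{\mathcal G}(\boldsymbol x)=\max_jx_j$.

## 3 The Gumbel model

The synthetic experiments of [GGP24] use the Gumbel copula, whose stdf is $\ell_\beta(\boldsymbol x)=\|\boldsymbol x\|_\beta$ with $\beta>1$.

Any stdf with $N$ atoms is at distance at least $c_\beta N^{-2}$ from $\ell_\beta$. Indeed, along the segment $\{(1,s,0,\dots,0):1/2\le s\le1\}$ it is affine on an interval of length at least $1/(2N+2)$, whereas $\ell_\beta$ is strongly convex there. One hidden layer removes this polynomial barrier, and needs a latent dimension only nearly linear in $d$.

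**Theorem 3.1.** *For $\beta>1$, there are $c_\beta,C_\beta>0$, depending only on $\beta$, such that for all $N\ge d\ge2$,*
$$\inf_{\ell\in\mathcal L(N,8N,2)}\|\ell_\beta-\ell\|\le C_\beta\,dN\exp\big(-c_\beta(N/d)^{1/3}\big).$$
*Hence an error $\epsilon\in(0,1/2)$ is reached with latent dimension and width $O_\beta(d\log^3(d/\epsilon))$.*

## 4 Conclusion

In the range of Theorem 2.5(ii), the latent dimension multiplies the usual capacity $p^2L^2$ of the network. This supports the advice of [GGP24] to enlarge the noise, for a reason other than the number of atoms.

The constructions have costs. Their margins have an index $\alpha_j=k$ between $2$ and $N$. Raising the outputs to the power $k$ restores the index $1$ and preserves the stdf, but this step lies outside the network. The weights are large and finely tuned, and the limit (2.1) may be approached only at very small probabilities. We make no claim that training finds these generators.

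The logarithmic gap remains open, as do the sharp rates for $N>p$ and for $N\ll p$ with fewer than six layers.

## A Theoretical background

### A.1 Stable tail dependence functions

The inequality $|\max_ja_j-\max_jb_j|\le\sum_j|a_j-b_j|$ gives
$$\|\ell[\boldsymbol F]-\ell[\boldsymbol F']\|\le2\sum_{j\in[d]}\frac{\|F_j-F_j'\|_1}{\|F_j\|_1}.\tag{A.1}$$

We use two further standard representations [HF06, Chapter 6]. First, every stdf equals $d\int\max_j(x_j\omega_j)\,\Lambda(\mathrm d\boldsymbol\omega)$ for a probability measure $\Lambda$ on the unit simplex with mean $\mathbf 1/d$.

Second, let $\rho$ be a measure on $(0,\infty)^d$ with $\rho(sA)=s\rho(A)$ for $s>0$ and $\rho(y_j\le1)=1$ for all $j$. Then $\boldsymbol x\mapsto\rho(\exists j:y_j\le x_j)$ is a stdf. The function $\ell_2=\|\cdot\|_2$ arises from the density
$$(-1)^{d-1}\partial_1\cdots\partial_d\|\boldsymbol y\|_2=c\,y_1\cdots y_d\,\|\boldsymbol y\|_2^{1-2d}.\tag{A.2}$$

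### A.2 ReLU networks

**Theorem A.1** ([DDF+22, Theorem 3.1]). *Let $w\ge8$ and $h\ge2$. A continuous piecewise affine real function on $[0,1]$ with at most $(w-2)\lfloor(w-2)/6\rfloor\lfloor h/2\rfloor$ interior breakpoints is computed there by a block of width $w$ with $h$ hidden layers.*

**Theorem A.2** ([Yar17, Proposition 3]). *For $0<\epsilon<1/2$, the product of two numbers in $[-1,1]$ is computed within $\epsilon$ by a feedforward ReLU network with $O(\log(1/\epsilon))$ neurons.*

### A.3 Real polynomials

**Theorem A.3.** *Consider real polynomials of degree at most $E\ge1$ on $\mathbb R^P$.*

*(a) ([War68], in the form of [GJ95, Corollary 2.1]) Any $m\ge P$ of them realize at most $(8eEm/P)^P$ sign vectors in $\{-,0,+\}^m$.*

*(b) ([Mil64]) The common zero set of any number of them has at most $(2E)^P$ connected components.*

## B Proofs of claims

### B.1 Proof of Proposition 2.3

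We first show that the tail can be conditioned on the zero set of a penalty.

**Lemma B.1.** *Let $k\ge2$, and let $(\Psi,\pi):\mathbb R^{k-1}\to\mathbb R^d\times[0,\infty)$ be a block of width $w$ with $h$ hidden layers. Assume that $\liminf_{\|\boldsymbol u\|\to\infty}\pi(\boldsymbol u)/\|\boldsymbol u\|>0$, and that each $\sigma(\Psi_j)$ has a positive integral over $\{\pi=0\}$. Then*
$$\ell\big[\sigma(\Psi)^k\,1_{\{\pi=0\}}\big]\in\mathcal L(k,w+1,h+1).$$

*Proof.* Let $\Phi=\sigma(\Psi-\lambda\pi\mathbf 1)$. Since $\Psi$ is Lipschitz, $\Phi$ has compact support for large $\lambda$. It decreases to $\sigma(\Psi)1_{\{\pi=0\}}$ as $\lambda\to\infty$. By (A.1), it suffices to treat $\ell[\Phi^k]$ for a fixed large $\lambda$.

Take $\tau>0$ so small that $1+\tau u_i\ge1/2$ on the support of $\Phi$. For $\boldsymbol z>\mathbf 0$, set
$$\mathcal G(\boldsymbol z)=z_1\Phi(\boldsymbol u),\qquad u_i=\frac{z_{i+1}-z_1}{\tau z_1}.$$
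By the positive homogeneity of $\sigma$, this is a generator of type $(k,w+1,h+1)$. Indeed, the inputs $z_1u_i$ are linear in $\boldsymbol z$, each bias $b$ becomes $bz_1$, and one extra neuron per hidden layer carries $z_1$.

In the density $\prod_i z_i^{-2}e^{-1/z_i}$, substitute $\boldsymbol z=sr\,(1,\mathbf 1+\tau\boldsymbol u)$. For $\boldsymbol y\in(0,\infty]^d$, monotone convergence and integration in $r$ give
$$s^k\,\mathbb P(\exists j:X_j>sy_j)\ \underset{s\to\infty}{\longrightarrow}\ \frac{\tau^{k-1}}k\int\max_j\Big(\frac{\Phi_j(\boldsymbol u)}{y_j}\Big)^k\prod_i(1+\tau u_i)^{-2}\,\mathrm d\boldsymbol u.$$
Thus $\mathcal G$ is heavy-tailed, with $\alpha_j=k$ and $\ell_{\mathcal G}=\ell[\Phi^k\prod_i(1+\tau u_i)^{-2}]$. Let $\tau\to0$ and apply (A.1). □

In both parts of the proposition, we may assume equality in the condition on $k$, by adding variables on which $\boldsymbol A$ does not depend.

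**Part (a).** Write $\boldsymbol u=(\boldsymbol v,\boldsymbol y_1,\dots,\boldsymbol y_{m-1})$, with $\boldsymbol y_0=\boldsymbol v\in\mathbb R^q$ and $\boldsymbol y_i\in\mathbb R^{n_i}$. The vector $\boldsymbol y_i$ is a guess of the output of block $i$, and its error is $\boldsymbol e_i=\boldsymbol y_i-\Psi_i(\boldsymbol y_{i-1})$. For $\eta>0$, put
$$\Psi=\Psi_m(\boldsymbol y_{m-1}),\qquad\pi=\sum_l\operatorname{dist}(v_l,[0,1])+\sum_{i,l}\operatorname{dist}(e_{i,l},[0,\eta]).$$
Pad the blocks with identity layers and run them side by side for $h$ layers, while $2(k-1)$ neurons carry $\boldsymbol u$. One further layer of $2(k-1)+2d$ neurons computes $\pi$ and carries $\Psi$.

The triangular map $\boldsymbol u\mapsto(\boldsymbol v,\boldsymbol e)$ is bi-Lipschitz and preserves Lebesgue measure. Hence $\pi$ grows linearly, and its zero set corresponds to $[0,1]^q\times[0,\eta]^{k-1-q}$. On this set, $\Psi-\boldsymbol A(\boldsymbol v)\to\mathbf 0$ uniformly as $\eta\to0$. Lemma B.1 and (A.1), applied in the variables $(\boldsymbol v,\boldsymbol e/\eta)$, prove (a).

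**Part (b).** We adapt the mixed-integer description of a ReLU (see [FJ18]). Number the neurons in order of evaluation, and let $y_i$ be a guess of the output of neuron $i$. Its pre-activation becomes an affine function $a_i$ of $(\boldsymbol v,y_1,\dots,y_{i-1})$. The network output becomes an affine function $\Psi$ of $(\boldsymbol v,\boldsymbol y)$. After deleting useless neurons at the outset, we may assume that no $a_i$ is identically zero.

Put $e_i=y_i-\sigma(a_i)$ and $\mathcal K=\{(\boldsymbol v,\boldsymbol y):\boldsymbol v\in[0,1]^q,\ \boldsymbol e\in[0,\eta]^U\}$. As in (a), $\ell[\sigma(\Psi)^k1_{\mathcal K}]\to\ell[\boldsymbol A^k]$ as $\eta\to0$.

Fix a small $\eta$, and take $M>\max_i\max_{\mathcal K}|a_i|$. Introduce $\boldsymbol b\in\mathbb R^U$ and $\kappa\in(0,1/2)$. Impose $\boldsymbol v\in[0,1]^q$, $b_i\in[0,\kappa]\cup[1-\kappa,1]$, and
$$-M(1-b_i)\le a_i\le Mb_i,\qquad0\le y_i\le\eta+Mb_i,\qquad a_i\le y_i\le a_i+\eta+M(1-b_i).$$
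Let $\pi$ be the sum of the distances of the $v_l$ and the $b_i$ to their allowed sets, and of the violations of these inequalities. It grows linearly. The pair $(\Psi,\pi)$ needs one hidden layer of $2q+11U+2d\le6k+2d-1$ neurons.

For $b_i=0$, the inequalities say that $-M\le a_i\le0$ and $e_i\in[0,\eta]$. For $b_i=1$, they say that $0\le a_i\le M$ and $e_i\in[0,\eta]$. Therefore, for $(\boldsymbol v,\boldsymbol y)$ outside finitely many hyperplanes, the volume of the feasible $\boldsymbol b$ equals $\kappa^U1_{\mathcal K}(\boldsymbol v,\boldsymbol y)$ once $\kappa$ is small. This volume never exceeds $(2\kappa)^U$, and the feasible sets are uniformly bounded.

By dominated convergence and (A.1), the stdfs supplied by Lemma B.1 tend to $\ell[\sigma(\Psi)^k1_{\mathcal K}]$ as $\kappa\to0$. This proves (b). ■

### B.2 Proof of Proposition 2.4

We compute the tail probabilities approximately by testing signs of polynomials, and count the possible outcomes. Three lemmas are needed.

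Consider a finite rooted tree of height at most $H\ge1$, and an integer $E\ge2$. Each node carries at most $E$ polynomials on $\mathbb R^P$, of degree at most $E$. It also has a rule that selects at most $E$ of its children, given the signs of these polynomials. At $\vartheta\in\mathbb R^P$, the root is visited, and so is every child selected by a visited node. The *record* of $\vartheta$ lists the visited nodes and the signs seen there.

**Lemma B.2.** *There are at most $E^{CPH}$ records, with $C$ an absolute constant.*

*Proof.* Call a $P$-tuple of nodes *compatible* if a single $\vartheta$ visits all of them. Let $T_h$ count the compatible tuples whose nodes have depth at most $h$.

A tuple counted by $T_{h+1}$ is determined by three things: the tuple obtained by replacing its nodes of depth $h+1$ by their parents, the signs at the nodes of that tuple, and at most $E+1$ choices per entry. Theorem A.3(a) gives $T_{h+1}\le T_h(8eE^2)^P(E+1)^P$. Hence $T_H\le E^{CPH}$.

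Choose one representative $\vartheta$ of each record. For each polynomial $Q$, choose $\epsilon_Q>0$ with $2\epsilon_Q$ smaller than every nonzero value of $|Q|$ at the representatives. The image of a polynomial map $\mathbb R^P\to\mathbb R^{P+1}$ is a null set. We can thus arrange that no $P+1$ distinct polynomials simultaneously satisfy $Q\in\{\pm\epsilon_Q,\pm2\epsilon_Q\}$.

To each record, attach the closed set $\mathcal C$ defined by $Q\ge2\epsilon_Q$, $Q\le-2\epsilon_Q$ or $|Q|\le\epsilon_Q$, according to each sign that the record lists. These sets are nonempty. They are pairwise disjoint, because two different records disagree on a sign at a node that both visit.

Pick a point of $\mathcal C$ whose set of tight constraints is maximal for inclusion. There are at most $P$ such constraints. Let $V$ be the solution set of the corresponding equations. No other constraint is tight anywhere on $\mathcal C\cap V$, so this set is both open and closed in $V$. Hence $\mathcal C$ contains a connected component of $V$.

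The equations come from a compatible tuple, so there are at most $T_H(4E+1)^P$ possible sets $V$. By Theorem A.3(b), each has at most $(2E)^P$ components. □

The next lemma shows that the logarithms we meet have few orders of magnitude.

**Lemma B.3.** *Fix $\vartheta\in\mathbb R^P$ and an integer $\Delta\ge2$. Let $U,V$ range over the integer polynomials that do not vanish at $\vartheta$, have degree at most $\Delta$, and whose absolute coefficients sum to at most $2^\Delta$. Among the numbers $\tau=\log|U(\vartheta)/V(\vartheta)|\ge1$, the quantity $2^{\lfloor\log_2\tau\rfloor}$ takes at most $CP\log(P\Delta)$ values.*

*Proof.* Suppose that it takes at least $2r$ values. Keeping every other one gives $\tau_1,\dots,\tau_r$ with $\tau_1\ge1$ and $\tau_{k+1}\ge2\tau_k$. Their subset sums differ pairwise by at least $1$.

For $I\subset[r]$, put $W_I=\prod_{k\in I}U_k\prod_{k\notin I}V_k$. The $2^r$ nonzero numbers $|W_I(\vartheta)|$ differ pairwise by a factor of at least $e>2$. So the sums of the $W_I$ over distinct families of subsets take distinct values at $\vartheta$.

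We obtain $2^{2^r}$ distinct integer polynomials of degree at most $r\Delta$, with coefficients bounded by $2^{r+r\Delta}$. Counting all such polynomials gives
$$2^r\le(r+r\Delta+2)(r\Delta+1)^P,$$
and the claim follows. □

We now integrate the Pareto measure $\mu(\mathrm d\boldsymbol z)=\prod_iz_i^{-2}\,\mathrm d\boldsymbol z$ over a simplex $\Sigma$ with vertices $\boldsymbol v_0,\dots,\boldsymbol v_N\in[1,\infty)^N$. Write its barycentric coordinates as $e^{y_k}/\sum_le^{y_l}$. Here $\boldsymbol y$ belongs to $\mathbb R^{N+1}$ modulo constant vectors, a space that we identify with $\mathbb R^N$ by setting $y_0=0$.

The Jacobian of the barycentric coordinates is their product. A factor $(\sum_le^{y_l})^{N-1}$ remains in the numerator of the integrand, and expanding it gives
$$\mu(\Sigma)=|\det(\boldsymbol v_k-\boldsymbol v_0)_{k\in[N]}|\sum_{\boldsymbol\nu}\frac{(N-1)!}{\prod_k(\nu_k-1)!}\int_{\mathbb R^N}e^{f_{\boldsymbol\nu}(\boldsymbol y)}\,\mathrm d\boldsymbol y.\tag{B.1}$$
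The sum runs over the at most $4^N$ tuples of positive integers with $\nu_0+\dots+\nu_N=2N$, and
$$f_{\boldsymbol\nu}(\boldsymbol y)=\sum_k\nu_ky_k-2\sum_{i\in[N]}\log\sum_kv_{k,i}e^{y_k}.$$

Fix $\boldsymbol\nu$ and write $f=f_{\boldsymbol\nu}$. Define $g$ by replacing each inner sum $\sum_kv_{k,i}e^{y_k}$ by its largest term. Both functions are concave and invariant under adding constant vectors. We build an integration grid as follows.

1. A *candidate* is a point where $N$ independent hyperplanes $y_k-y_l=\log(v_{l,i}/v_{k,i})$ meet. There are at most $(N+1)^{3N}$ candidates. The equations form a spanning tree on $\{0,\dots,N\}$, so each $e^{y_k}$ is a product of at most $N$ ratios of coordinates of the vertices. Let $\mathcal V$ be the set of candidates at which $g$ is largest, and pick $\boldsymbol y^\circ\in\mathcal V$.
2. For $\boldsymbol y,\boldsymbol y'\in\mathcal V$, sort the coordinates of $\boldsymbol y'-\boldsymbol y$. Modulo constants, this vector is a sum of at most $N$ *steps* $\tau\mathbf 1_I$. Here $\tau$ is the gap between two consecutive values and $I$ indexes the coordinates above the gap. Each $e^\tau$ is a product of at most $4N$ ratios as above.
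3. Let $\mathcal D$ consist of the canonical basis of $\mathbb R^N$ and of the vectors $2^{\lfloor\log_2\tau\rfloor}\mathbf 1_I$, for all steps with $\tau\ge1$.
4. Choose $\boldsymbol a_1,\dots,\boldsymbol a_N\in\mathcal D$ with the largest absolute determinant.

**Lemma B.4.** *There is an absolute constant $C$ such that, for $\delta'\in(0,1)$ and every integer $B\ge CN^3/\delta'$, the sum*
$$\frac{|\det(\boldsymbol a_k)_k|}{B^N}\sum_{\boldsymbol m\in\mathbb Z^N,\ \|\boldsymbol m\|_\infty\le B^2}\exp f\Big(\boldsymbol y^\circ+\sum_k\frac{m_k}B\boldsymbol a_k\Big)\tag{B.2}$$
*approximates $\int e^f$ with relative error at most $\delta'$.*

*Proof.* *The maximizers of $g$.* Since $g(\boldsymbol y)\le-\|\boldsymbol y\|_\infty$, the maximum $g^*$ is attained on a compact convex set $\mathcal F$. The function $g$ is affine on every face of the arrangement in item 1. Hence the extreme points of $\mathcal F$ are candidates, and $\mathcal F=\operatorname{conv}\mathcal V$. We claim that
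$$g(\boldsymbol y)\le g^*-\tfrac12\operatorname{dist}_\infty(\boldsymbol y,\mathcal F).\tag{B.3}$$
Let $\boldsymbol y'$ maximize $g-\frac12\|\cdot-\boldsymbol y\|_\infty$. The directional derivative of $g$ at $\boldsymbol y'$ is linear on each cone of vectors whose coordinates have a given order. These cones are generated by vectors $\mathbf 1_I$, of norm at most $1$, at which the derivative is an integer. If $\boldsymbol y'\notin\mathcal F$, one of these integers is positive, which contradicts the choice of $\boldsymbol y'$. So $\boldsymbol y'\in\mathcal F$, and (B.3) follows.

On $\mathbb R^{N+1}$, we also have $g(\boldsymbol y\wedge\boldsymbol y')+g(\boldsymbol y\vee\boldsymbol y')\ge g(\boldsymbol y)+g(\boldsymbol y')$, so $g$ is L-concave in the sense of [Mur03]. For $\boldsymbol y,\boldsymbol y'\in\mathcal V$, the path $s\mapsto(\boldsymbol y+s\mathbf 1)\wedge\boldsymbol y'$ therefore stays in $\mathcal F$. Its segments are the steps of item 2. By convexity, each vector of $\mathcal D$ is a difference of two points of $\mathcal F^+=\mathcal F+[-1,1]^N$.

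*Normalization.* Put $h(\boldsymbol w)=\exp(f(\boldsymbol y^\circ+\sum_kw_k\boldsymbol a_k)-g^*)$. This function is log-concave and at most $1$.

Since $g$ is $4N$-Lipschitz and $f\ge g-2N\log(N+1)$, we have $f\ge g^*-T$ on $\mathcal F^+$, with $T=6N^2$. The set $\mathcal F^+$ contains a translate of each segment $[\mathbf 0,\boldsymbol a_k]$, and hence the Minkowski average of these $N$ translates. So $h\ge e^{-T}$ on a cube of side $1/N$. Call its centre $\boldsymbol c$.

By Cramer's rule, the vectors of $\mathcal D$ have coordinates in $[-1,1]$ in the basis $(\boldsymbol a_k)$. The sup-norm in this basis is therefore at most $N\|\cdot\|_\infty$. Each step has norm at most $2N$ in it, so $\mathcal F$ has diameter at most $2N^2$. By (B.3),
$$h(\boldsymbol w)\le\exp\big(N-\|\boldsymbol w\|_\infty/(2N)\big).\tag{B.4}$$

*Riemann sums.* Let $\eta=N/B$ and $\Theta(\boldsymbol w)=(1-\eta)\boldsymbol w+\eta\boldsymbol c$. Log-concavity gives $h(\Theta(\boldsymbol w)+\boldsymbol e)\ge e^{-\eta T}h(\boldsymbol w)$ whenever $\|\boldsymbol e\|_\infty\le1/(2B)$. Thus, if $\|\boldsymbol w-\boldsymbol m/B\|_\infty\le1/(2B)$,
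$$h(\Theta(\boldsymbol w))\ge e^{-\eta T}h(\boldsymbol m/B),\qquad h(\boldsymbol m/B)\ge e^{-\eta T}h(\Theta^{-1}(\boldsymbol w)).$$
Integrate in $\boldsymbol w$ and sum over $\boldsymbol m\in\mathbb Z^N$. The ratio of $B^{-N}\sum_{\boldsymbol m}h(\boldsymbol m/B)$ to $\int h$ lies between $e^{-\eta T}(1-\eta)^N$ and its inverse. It is therefore $1+O(N^3/B)$.

By (B.4), the terms with $\|\boldsymbol m\|_\infty>B^2$ contribute at most $e^{N-B/(4N)}(1+8N^2)^N$, while $\int h\ge e^{-T}N^{-N}$. Both relative errors are at most $\delta'/2$ when $C$ is large. □

We can now prove the proposition. Put $D=pLn/\delta$.

**Step 1: reduction to polytopes.** The variables $Y_i=1/(1-e^{-1/Z_i})$ are standard Pareto and satisfy $0\le Y_i-Z_i\le1$. Since $\mathcal G$ is Lipschitz, $\mathcal G(\boldsymbol Y)-\mathcal G(\boldsymbol Z)$ is bounded. By regular variation, (2.1) also holds with $\boldsymbol Y$ in place of $\boldsymbol Z$.

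Put $\lambda_j=2^{1/(n\alpha_j)}$ and $i_d=0$. Choose $t$, and then $\zeta$, so large that, with $a_j=a_j(t)$ and for all $\boldsymbol i$,
$$\big|\ell_{\mathcal G}(\boldsymbol x^{(\boldsymbol i)})-t\mu(A_{\boldsymbol i})\big|\le\frac\delta3,\qquad A_{\boldsymbol i}=\{\boldsymbol z\in[1,\zeta]^N:\exists j,\ \mathcal G_j(\boldsymbol z)>a_j\lambda_j^{i_j}\}.\tag{B.5}$$
In particular, $t\mu(A_{\boldsymbol i})\le2d$. Pad the hidden layers to width $p$. Collect the weights, the biases, the $a_j$, the $\lambda_j$, $t$ and $\zeta$ in a vector $\vartheta_0\in\mathbb R^{P_0}$, with $P_0\le Cp^2L$.

Treat the $d$ comparisons in (B.5) as a layer $L+1$. A *pattern* declares each neuron of the first $l$ layers on (positive pre-activation) or off. It is *live* if its region in $[1,\zeta]^N$ has positive volume.

On the region of a fixed pattern, the pre-activations of the first $l+1$ layers are affine in $\boldsymbol z$. Their coefficients are integer polynomials in $\vartheta_0$, of degree at most $L+n+1$, whose absolute coefficients sum to at most $2(p+1)^L$. Together with the facets of the cube, they make at most $s=pL+d+2N$ affine functions.

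The signs of all minors of their coefficient matrix tell which $N$ of these functions define a vertex, and give the sign of each function at each vertex. These signs therefore determine:

- the live extensions of the pattern by one layer, of which there are at most $(p+1)^N$;
- the face lattice of the closure of a live region;
- a triangulation of that polytope into at most $s^N$ simplices, obtained by recursively coning from the first vertex of each face.

Each vertex coordinate is a ratio of two minors.

**Step 2: logarithms as extra parameters.** By Step 1, every step length $\tau\ge1$ arising from these simplices is covered by Lemma B.3 at $\vartheta_0$, with $\Delta\le D^C$. List the possible values of $2^{\lfloor\log_2\tau\rfloor}$, together with $1$, as $\Lambda_1=1,\Lambda_2,\dots,\Lambda_r$. By repeating entries, we may use the same $r\le CP_0\log D$ for all generators.

Take the least $B$ allowed by Lemma B.4 for $\delta'=\delta/(6d)$, and put $R_l=e^{\Lambda_l/B}$. Define
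$$\vartheta=(\vartheta_0,\Lambda_1,\dots,\Lambda_r,R_1,\dots,R_r)\in\mathbb R^P,\qquad P\le Cp^2L\log D.$$
Each $\boldsymbol a_k$ is some $\Lambda_l$ times a vector in $\{0,\pm1\}^N$. At the grid points of (B.2), each $e^{y_k}$ is thus $e^{y^\circ_k}$ times a Laurent monomial in the $R_l$. Once the discrete choices in items 1–4 are made, (B.2) is a rational function of $\vartheta$ of degree at most $D^{CN}$.

**Step 3: the tree.** We build a tree that depends only on $(d,N,p,L,n,\delta)$, with $E=\lceil D^{CN}\rceil$ for a large constant $C$. Rational functions are compared by testing the numerator and the denominator of their difference. Ties are broken by a fixed order. A node that sees inconsistent signs selects no child.

The root selects all the indices $\boldsymbol i$. The next $L+1$ levels enumerate the live patterns, by Step 1. A complete live pattern with a neuron on in layer $L+1$ selects the pairs $(\Sigma,\boldsymbol\nu)$ of its triangulation. For each $\boldsymbol i$, at most $E^{L+2}$ pairs are visited.

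Below each pair, a bounded number of levels performs the following tests.

- At every candidate, compare the numbers $v_{k,i}e^{y_k}$. This identifies $e^{g(\boldsymbol y)}$ as a Laurent monomial in the vertex coordinates. Compare these monomials to find $\mathcal V$.
- Compare the numbers $e^{y'_k-y_k}$ to find the steps.
- Compare each $e^\tau$ with all $R_l^B$ and $R_l^{2B}$ to find $\mathcal D$.
- Compare all products of an integer in $[0,N!]$ with a monomial of degree $N$ in the $\Lambda_l$. There are at most $(N!+1)r^N$ such products, and they include all the absolute determinants of item 4. This finds the basis.
- Test the sign of the determinant in (B.1).

Each level uses at most $E$ polynomials of degree at most $E$.

Take the term of $t\mu(\Sigma)$ indexed by $\boldsymbol\nu$ in (B.1), and replace its integral by (B.2). The result is now a known rational function of $\vartheta$, whose value lies in $[0,4d]$. An $E$-ary search with $L+3$ levels locates this value within $\delta/(3E^{L+2})$.

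The sum of the located values depends only on the record. Its distance to $\ell_{\mathcal G}(\boldsymbol x^{(\boldsymbol i)})$ is at most $\delta$, since (B.5), Lemma B.4 and the search each contribute at most $\delta/3$. The tree has height at most $CL$. By Lemma B.2, the number of records is at most
$$E^{CPL}\le\exp(CNp^2L^2\log^2D).\qquad■$$

### B.3 Proof of Theorem 2.5

**Lower bound.** Fix a smooth function $\psi$ with compact support in $(-1/2,1/2)^{d-1}$ and $\psi(\mathbf 0)=1$. For $\boldsymbol i\in[n]^{d-1}$, put
$$\varphi_{\boldsymbol i}(\boldsymbol x)=x_d\,\psi\big((i_j+n\log_2(x_j/x_d))_{j<d}\big).$$
These 1-homogeneous functions have disjoint supports in the cone $\{1/4\le x_j/x_d\le1\text{ for all }j<d\}$. They satisfy $|\partial_1\cdots\partial_d\varphi_{\boldsymbol i}(\boldsymbol y)|\le Cn^d\|\boldsymbol y\|^{1-d}$, while the density (A.2) is at least $c\|\boldsymbol y\|^{1-d}$ on that cone.

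Let $\delta=c_0n^{-d}$ with $c_0$ small. For any signs $\varepsilon_{\boldsymbol i}=\pm1$, the function
$$\ell_{\boldsymbol\varepsilon}=\ell_2+3\delta\sum_{\boldsymbol i}\varepsilon_{\boldsymbol i}\varphi_{\boldsymbol i}$$
then satisfies $(-1)^{d-1}\partial_1\cdots\partial_d\ell_{\boldsymbol\varepsilon}\ge0$.

For a nonempty $I\subset[d]$, the integral of $\partial_1\cdots\partial_d\varphi_{\boldsymbol i}$ over $\{y_j\le x_j\text{ for }j\in I\}$ converges absolutely. It equals $\varphi_{\boldsymbol i}(\boldsymbol x)$ if $I=[d]$. Otherwise it vanishes, as one sees by integrating first in a coordinate outside $I$. So the perturbed density has the required margins, and by inclusion–exclusion its stdf is $\ell_{\boldsymbol\varepsilon}$.

Two distinct functions $\ell_{\boldsymbol\varepsilon}$ differ by $6\delta$ at some $\boldsymbol x^{(\boldsymbol i)}$. If $\mathcal E(N,p,L)<\delta$, their approximating generators therefore lie in distinct balls of Proposition 2.4. This gives
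$$n^{d-1}\le CS\log^2(Sn).$$
The inequality fails for $n=\lceil(C_1S\log^2S)^{1/(d-1)}\rceil$ when $C_1$ is large. For this $n$ we have $\mathcal E(N,p,L)\ge c_0n^{-d}$, which proves (i).

**Upper bound.** We first replace the target by a short list of atoms.

**Lemma B.5.** *For every stdf $\ell$ and integer $K\ge2d+6$, there are $\boldsymbol\omega_1,\dots,\boldsymbol\omega_K\in[0,1]^d$, with sum $\mathbf 1$, such that $\boldsymbol x\mapsto\sum_k\max_jx_j\omega_{k,j}$ is within $CK^{-d/(d-1)}(\log K)^{2d-2}$ of $\ell$.*

*Proof.* Let $M=\lfloor(K-2d)/3\rfloor$. Cut the simplex into at most $CM^{2d-2}$ cells of diameter at most $M^{-2}$, and move the spectral mass of each cell to its barycentre. This costs at most $dM^{-2}$. After splitting heavy atoms, we may thus assume that
$$\ell(\boldsymbol x)=\sum_{k\in I}y_k\max_jx_j\theta_{k,j},$$
where $\#I\le CM^{2d-2}$, $\boldsymbol\theta_k\ge\mathbf 0$, $\|\boldsymbol\theta_k\|_1=d/M$, $y_k\in[0,1]$ and $\sum_ky_k\boldsymbol\theta_k=\mathbf 1$.

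For $\boldsymbol y'\in[0,1]^I$, put $R(\boldsymbol x)=\sum_k(y'_k-y_k)\max_jx_j\theta_{k,j}$. Almost everywhere, $\partial_jR(\boldsymbol x)$ is the sum of $(y'_k-y_k)\theta_{k,j}$ over the set
$$\{k:\theta_{k,j}>0,\ \theta_{k,i}/\theta_{k,j}<x_j/x_i\text{ for all }i\ne j\}.$$
For each $j$, rank the indices by each of these $d-1$ ratios. Call a product of dyadic intervals of ranks a *box*, and attach to it the sum of its terms $(y'_k-y_k)\theta_{k,j}$. The displayed set is a disjoint union of at most $\Delta=(2+\log_2\#I)^{d-1}$ boxes. Each index lies in at most $d\Delta$ boxes in total.

We round as in [BF81], starting from $\boldsymbol y'=\boldsymbol y$. An index is *floating* if $0<y'_k<1$. We maintain the following linear equations:

- $\sum_ky'_k\boldsymbol\theta_k=\mathbf 1$;
- $R=0$ on a $CM^{-1/(d-1)}$-net of $\{\boldsymbol x\ge\mathbf 0:\|\boldsymbol x\|_\infty=1\}$ with at most $M$ points;
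- a zero sum in every box that has more than $2d\Delta$ floating indices.

With $F$ floating indices, there are fewer than $M+d+F/2$ equations. While $F>2(M+d)$, we can therefore move the floating coordinates, preserving the equations, until one reaches $0$ or $1$.

At the end, $\sum_ky'_k=M$, so at most $3M+2d\le K$ coordinates are nonzero. Each box sum is at most $2d\Delta\cdot d/M$ in absolute value. Hence $|\partial_jR|\le2d^2\Delta^2/M$. Since $R$ vanishes on the net, $\|R\|\le C\Delta^2M^{-1-1/(d-1)}$. Take the nonzero vectors $y'_k\boldsymbol\theta_k$ and complete the list with zeros. □

*Encoding the atoms.* Let $b=\lceil4\log_2S\rceil$. We choose below integers $w\ge8$, $h\ge2$, $n_0\ge1$ and $k\ge2$. Put
$$J=\Big\lfloor\tfrac12(w-2)\lfloor(w-2)/6\rfloor\lfloor h/2\rfloor\Big\rfloor,\qquad Q=\lceil n_0/b\rceil,\qquad K=JQ.$$
Our choices will satisfy $k\le N$ and $2d+6\le K\le S$. Index the atoms of Lemma B.5 as $\boldsymbol\omega_{i,q}$, with $0\le i<J$ and $0\le q<Q$.

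Let $T(y)=2\sigma(y)-4\sigma(y-1/2)$ be the tent map. Its iterate $T^b$ maps each dyadic interval of length $2^{-b}$ onto $[0,1]$. By backward induction on $q$, there are $\boldsymbol y_i\in[0,1]^d$ such that
$$\|T^{qb}(\boldsymbol y_i)-\boldsymbol\omega_{i,q}^{1/k}\|_\infty\le2^{-b}\quad\text{for all }q.\tag{B.6}$$

*Decoding.* We use a state $(r,\boldsymbol y,\boldsymbol s)\in\mathbb R^{2d+1}$ and a small $\kappa>0$. A *table* sends $v\in[i/J,(i+1)/J-\kappa]$ to the state $(Q(Jv-i),\boldsymbol y_i,\mathbf 0)$. It interpolates affinely between these intervals and is constant after the last one. By Theorem A.1, it is a block of width $(d+1)w$ with $h$ hidden layers.

We then apply $n_0$ *updates*, numbered from $0$. Each keeps $r$ and replaces $\boldsymbol y$ by $T(\boldsymbol y)$. Update number $qb$ also adds $\chi_q-\chi_{q+1}$ to $\boldsymbol s$, where
$$\chi_q=\sigma\Big(\boldsymbol y+\frac{r-q}\kappa\mathbf 1\Big)-\sigma\Big(\frac{r-q}\kappa\Big)\mathbf 1$$
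is evaluated before the replacement. An update needs one hidden layer of at most $8d$ neurons.

The added vector lies between $\mathbf 0$ and $\boldsymbol y$. It equals $\boldsymbol y$ for $r\in[q,q+1-\kappa]$, and vanishes for $r\notin[q-\kappa,q+1]$. Let $\boldsymbol A(v)$ be the final value of $\boldsymbol s$. As $\kappa\to0$, $\boldsymbol A$ converges boundedly and almost everywhere to a step function. That function takes the values $T^{qb}(\boldsymbol y_i)$ on intervals of length $1/K$.

By (A.1) and (B.6), the distance from $\ell[\boldsymbol A^k]$ to the stdf of Lemma B.5 is at most $2dKk2^{-b}+o(1)\le2dS^{-2}+o(1)$. If $w^2hn_0\ge cS$, then $K\ge cS/\log S$. For small $\kappa$, we then have
$$\|\ell-\ell[\boldsymbol A^k]\|\le CS^{-d/(d-1)}(\log S)^{2d}.$$
It remains to choose parameters with $w^2hn_0\ge cS$ and $\ell[\boldsymbol A^k]\in\mathcal L(N,p,L)$. We take $p_0$ large.

*The case $L\ge6$.* Set
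$$h=\Big\lfloor\frac{L-2}2\Big\rfloor,\qquad w=\Big\lfloor\frac p{8d}\Big\rfloor,\qquad m=\min\Big(1+\Big\lfloor\frac{N-2}{2d+1}\Big\rfloor,\Big\lfloor\frac p{50d}\Big\rfloor\Big),$$
together with $n_0=mh$ and $k=2+(2d+1)(m-1)\le N$. Since $N\le p$, we have $m\ge cN$, so $w^2hn_0\ge cS$.

Let $\Psi_1$ consist of the table and $h$ updates. Let each of $\Psi_2,\dots,\Psi_m$ consist of the next $h$ updates, the last block returning only $\boldsymbol s$. Proposition 2.3(a) applies with $2h+2\le L$ layers and width at most $p/4+8dm+2k+2d\le p$.

*The case $L=2$, $p=N$.* Set $h=2$ and $w=n_0=\lfloor N/(140d)\rfloor$, so that $w^2hn_0\ge cS$. The table and the updates have at most $11dw$ neurons in total. Apply Proposition 2.3(b) with $k=2+22dw$, for which $6k+2d\le N$. ■

### B.4 Proof of Theorem 3.1

In this proof, constants depend only on $\beta$. Let $F(v)=(-\log v)^{-1/\beta}$. For $\boldsymbol v$ uniform on $[0,1]^d$, the $F(v_j)$ are independent Fréchet variables of index $\beta$. By max-stability, $\ell_\beta=\ell[(F(v_j))_j]$.

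Let $m\ge2$ be an integer and $\phi=F^{1/N}$. Cover $[2^{-m},1-2^{-m}]$ by the intervals $[2^{-i-1},2^{-i}]$, $1\le i<m$, and by their reflections about $1/2$.

For each such interval $I$, consider the complex disc of radius $|I|$ centred at its midpoint. On this disc, $\operatorname{Re}z>0$ and $-\log|z|\ge2^{-m-1}$. So $\phi$ is analytic there and bounded by $2^{m+1}$. In the rescaled variable, which ranges over $[-1/2,1/2]$ on $I$, its Taylor coefficients are bounded by $2^{m+1}$. Truncation at degree $3m$ costs $O(2^{-2m})$.

Compute the powers by Theorem A.2, with accuracy $2^{-4m}$ per product. This gives a network $\phi_I$ with $O(m^2)$ neurons and error $O(2^{-2m})$ on $I$. Since $\phi\ge1/m$ there, the relative error is $O(2^{-m})$.

Put
$$a(v)=\sum_I\sigma\big(\min\{\phi_I(v),\ \lambda(v-\min I),\ \lambda(\max I-v)\}\big).$$
As $\lambda\to\infty$, this converges boundedly and almost everywhere to $\sum_I\sigma(\phi_I)1_I$. The integral of $F$ outside the covered interval is $O(2^{-m(1-1/\beta)})$. If $N2^{-m}\le1$ and $\lambda$ is large, we obtain
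$$\|a^N-F\|_1\le CN2^{-m(1-1/\beta)}.$$

The map $\boldsymbol A(\boldsymbol v)=(a(v_j))_j$ uses $U\le C_0dm^3$ neurons, with $C_0\ge1$. Take $m=\lfloor(N/(4C_0d))^{1/3}\rfloor$, so that $1+d+2U\le N$ whenever $m\ge1$.

We may assume that $m$ exceeds a large constant and that $N2^{-m}\le1$. Otherwise the claimed bound is trivial for suitable $c_\beta$ and $C_\beta$, because any two stdfs are within distance $d$. Proposition 2.3(b) with $k=N$ gives $\ell[\boldsymbol A^N]\in\mathcal L(N,8N,2)$, and (A.1) completes the proof. ■
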